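# Gap functions and the optimal cost of error bounds for strongly monotone generalized mixed vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An error bound estimates the distance $d$ from a feasible point to the solution set. We determine how accurate such an estimate can be, at a given cost, for strongly monotone generalized mixed vector equilibrium problems whose components need not have a common solution. Let the number $m\ge2$ of criteria be fixed and let the feasible set be compact and convex, of any dimension. Suppose that the component bifunctions are continuous, strongly monotone with modulus $\kappa$, and convex and $M$-Lipschitz in the second variable, and that they satisfy a Lipschitz-type condition with modulus $\omega$. We access the feasible set by solving scalar subproblems exactly. For $0<r,\varepsilon\le M/(8\kappa)$, the worst-case number of subproblems needed to distinguish $d\le r$ from $d\ge r+\varepsilon$ is, up to factors depending only on $m$,

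$$\Big(1+\frac{\sqrt{Mr/\kappa}}{\varepsilon}+\frac{r\,\omega(R)}{\kappa\varepsilon R}\Big)^{m-1},\qquad R=\max\{r,\varepsilon\}.$$

For Lipschitz data, the regularized gap function gives an upper estimate of $d$ of size $O(d^{1/2})$. We prove that, unless P = NP, no polynomial-time error bound improves the exponent $1/2$, even for two affine criteria on an explicitly given polytope.

**Keywords:** error bound; gap function; generalized mixed vector equilibrium; oracle complexity; NP-hardness

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] and the vector variational inequality of Giannessi [2] have a common extension, the generalized mixed vector equilibrium problem (GMVE). It asks for $x\in K$ such that

$$F(x,y)+\langle A(x),y-x\rangle+g(y)-g(x)\notin-\operatorname{int}\mathbb R^m_+,\quad\forall y\in K. \tag{1}$$

Even under strong monotonicity, its solution set $S$ is usually a nonconvex continuum. Finding one solution therefore says little about the distance $d(x,S)$ from a proposed point $x$ to $S$.

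Error bounds are designed to estimate this distance. For a strongly monotone Lipschitz scalar variational inequality, the natural residual determines it up to a constant factor [3]. For vector problems, error bounds through gap functions were obtained by Charitha and Dutta [4], Li and Mastroeni [5], Sun and Chai [6], and Khan and Chen [7]. Zhang, Chen, Xu and Dong [8] introduced a gap function $\vartheta_\alpha$ for (GMVE) and proved $d(x,S)\le C\sqrt{\vartheta_\alpha(x)}$ when the components have a common solution. They observed that this hypothesis makes $S$ a singleton, and asked for error bounds that allow larger solution sets. For strongly convex vector optimization, such bounds were given by Tanabe, Fukuda and Yamashita [9]; see also [10, Proposition 2.5]. The distance to a Pareto set has also been approximated by sampling weights [11], and local methods for optimizing over that set are studied in [12].

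To our knowledge, it has not been determined how close an error bound for (GMVE) can come to the true distance, or what a closer bound must cost. This paper answers these two questions under hypotheses (H1)–(H4) below.

We first note that, for continuous data, the bound of [8] holds without a common solution (Theorem 3.1). This step is elementary and uses a minimax argument, as in [9]. For Lipschitz data the resulting estimate lies between $d$ and $O(\sqrt d)$, where $d=d(x,S)$, and both extremes occur.

Our main result, Theorems 3.2 and 3.3, gives the exact order of the number of scalar subproblems needed to do better, for fixed $m$ and unrestricted dimension. For example, suppose that $F=0$, the $g_i$ are convex and Lipschitz, and the $A_i$ are bounded, strongly monotone and Hölder continuous with exponent $\nu$. Then the worst-case cost of estimating $d$ within a factor of two has order

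$$d^{-(m-1)\max\{1/2,\ 1-\nu\}}\qquad(d\to0).$$

A uniform grid of weights costs $d^{-(m-1)}$. Our lower bound allows randomization, and even global nonconvex minimization over $K$. Our upper bound uses subproblems that need not be monotone, but it can be implemented with ordinary weighted problems at the price of a logarithmic factor. Theorem 3.4 shows that, unless P = NP, the exponent $1/2$ is also the limit for polynomial-time algorithms when $K$ is an explicit polytope.

The exponent $(m-1)/2$ is familiar from the approximation of convex bodies [13] and, for two criteria, from the approximation of solution paths in objective value [14]. Here accuracy is measured in the decision space, and there need be no objective function. The upper bound combines Negishi's idea of adjusting weights by a fixed point [15] with Minty's parametrization [16]. The lower bound uses the resisting-oracle method [17], with instances built from balls and from the discrete Hilbert transform. The hardness proof uses the sawtooth representation of a parabola [18, 19]. Other NP-hard questions about parametric paths appear in [20].

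Section 2 fixes the hypotheses and the model of computation. Section 3 contains the results and their proofs.

## 2 Mathematical preliminaries

Norms are Euclidean unless marked otherwise. We write $B(x,r)$ for the closed ball, $e_i$ for the coordinate vectors, $\mathbf 1$ for a vector of ones, and $\Delta$ for the unit simplex in $\mathbb R^m$. Throughout, $m\ge2$, $k=m-1$, and $K\subseteq\mathbb R^n$ is nonempty, closed and convex. The symbols $c_m,C_m$ denote positive constants that depend only on $m$ and may change from line to line. Put

$$\Phi_i(y,z)=F_i(y,z)+\langle A_i(y),z-y\rangle+g_i(z)-g_i(y),$$

$\Phi=(\Phi_1,\dots,\Phi_m)$, and $\Phi_\lambda=\sum_i\lambda_i\Phi_i$ for $\lambda\in\Delta$. Other weighted sums, such as $A_\lambda$, are defined in the same way.

For all $i$ and all $y,z,u\in K$, we consider the following conditions.

- **(H1)** $\Phi_i$ is continuous on $K\times K$ and convex in its second variable, and $\Phi_i(y,y)=0$.
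- **(H2)** $\Phi_i(y,z)+\Phi_i(z,y)\le-\kappa\|y-z\|^2$, where $\kappa>0$.
- **(H3)** $|\Phi_i(y,z)-\Phi_i(y,u)|\le M\|z-u\|$.
- **(H4)** $|\Phi_i(y,z)+\Phi_i(z,u)-\Phi_i(y,u)|\le\omega(\|y-z\|)\,\|z-u\|$.

Here $\omega(0)=0$, $\omega$ is nondecreasing, $\omega(t)/t$ is nonincreasing for $t>0$, and

$$\min\{\kappa t,2M\}\le\omega(t)\le2M. \tag{2}$$

Continuous data satisfying the convexity and monotonicity hypotheses of [8] satisfy (H1) and (H2). Conditions (H1)–(H3) imply $\operatorname{diam}K\le2M/\kappa$. They also imply (H4) with $\omega(t)=2M$ for $t>0$. Thus (H4) only records additional regularity when it is available.

If $F=0$, problem (1) is the generalized vector variational inequality (GVVI). The $g_i$ cancel in (H4), whose left side becomes $|\langle A_i(z)-A_i(y),u-z\rangle|$. So $\omega$ may be taken to be a modulus of continuity of the $A_i$, however nonsmooth the $g_i$ are. If also $g=0$, we obtain the vector variational inequality (VVI).

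If $F=0$ and $A_i(y)=\kappa y$ for all $i$, we obtain the vector optimization problem (VOP) with objectives $\frac\kappa2\|y\|^2+g_i(y)$. In this case we can take $\omega(t)=\min\{\kappa t,2M\}$.

**Definition 2.1** A function $\Theta:K\to[0,\infty]$ is a *gap function* if it vanishes exactly on $S$. The regularized gap function of [8] is

$$\vartheta_\alpha(x)=\sup_{y\in K}\Big\{\min_i\big(-\Phi_i(x,y)\big)-\alpha\varphi(x,y)\Big\},$$

where $\alpha>0$ and $\varphi$ is continuous, with $\beta\|x-y\|^2\le\varphi(x,y)\le(\gamma-\beta)\|x-y\|^2$ and $\gamma\ge2\beta>0$.

**Definition 2.2** An algorithm is given $\Phi,\kappa,M,\omega$ and a point $x\in K$. It accesses $K$ through *solves*. In one solve it chooses a real bifunction $G$ and receives some $y\in K$ such that

$$G(y,z)\ge0,\quad\forall z\in K.$$

It may submit only problems that have a solution, and it must be correct whichever solution is returned. Its *cost* is the number of solves.

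The choice $G(y,z)=f(z)-f(y)$ minimizes a continuous function $f$ over a compact $K$. Thus a projection, a membership test and an evaluation of $\vartheta_\alpha$ each cost one solve. We call the choice $G=\Phi_\lambda$ a *weighted solve*.

**Definition 2.3** An *$(r,\varepsilon)$-test* must answer "near" if $d(x,S)\le r$ and "far" if $d(x,S)\ge r+\varepsilon$. Otherwise it may give either answer. A randomized test must be correct with probability at least $2/3$ on every instance.

We use four classical results.

- *Ky Fan's inequality* [21]. If $K$ is compact and $G$ is continuous, convex in its second variable and zero on the diagonal, then the problem in Definition 2.2 has a solution.
- *The theorem of the alternative* [22]. If $f_1,\dots,f_m$ are convex and $\max_if_i\ge0$ on $K$, then $f_\lambda\ge0$ on $K$ for some $\lambda\in\Delta$.
- *Grünbaum's inequality* [23]. A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.
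- *Hilbert's inequality* [24]. The matrix with entries $1/(j-l)$ for $j\ne l$ and zero diagonal has operator norm at most $\pi$.

**Lemma 2.1** *Assume (H1) and (H2). For each $\lambda\in\Delta$ there is a unique $y(\lambda)\in K$ with $\Phi_\lambda(y(\lambda),\cdot)\ge0$ on $K$, and $S=\{y(\lambda):\lambda\in\Delta\}$. If $y=y(\lambda)$ and $a=y(\lambda^*)$, then*

$$\kappa\|y-a\|^2\le\langle\lambda-\lambda^*,\Phi(y,a)\rangle,\qquad \kappa\|y-a\|^2\le\langle\lambda-\lambda^*,-\Phi(a,y)\rangle. \tag{3}$$

*Under (H3), it follows that $\|y-a\|\le(M/\kappa)\|\lambda-\lambda^*\|_1$, so $S$ is compact.*

*Proof* Fix $x_0\in K$ and apply Ky Fan's inequality to $\Phi_\lambda$ on $K\cap B(x_0,\varrho)$. The convex function $\Phi_\lambda(x_0,\cdot)$ has an affine minorant. Hence the resulting point $y$ satisfies

$$\kappa\|y-x_0\|^2\le-\Phi_\lambda(x_0,y)\le C(1+\|y-x_0\|),$$

with $C$ independent of $\varrho$. For large $\varrho$, the point $y$ is interior to the ball, and convexity gives $\Phi_\lambda(y,\cdot)\ge0$ on all of $K$. Uniqueness follows from (H2). The description of $S$ follows from the theorem of the alternative.

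We have $\Phi_\lambda(y,a)\ge0$ and $\Phi_{\lambda^*}(a,y)\ge0$. By (H2), both $\Phi_\lambda(a,y)$ and $\Phi_{\lambda^*}(y,a)$ are at most $-\kappa\|y-a\|^2$. This proves (3). The last assertion uses $|\Phi_i(y,a)|\le M\|y-a\|$. □

## 3 Main results

We begin with the information carried by one value of the regularized gap function.

**Theorem 3.1** *Assume (H1) and (H2), and let $\alpha(\gamma-\beta)<\kappa$. For $x\in K$ and $d=d(x,S)$,*

$$d\le\frac{\sqrt{\vartheta_\alpha(x)}}{\sqrt{\kappa-\alpha(\gamma-\beta)}}. \tag{4}$$

*If (H3) and (H4) also hold, then*

$$\vartheta_\alpha(x)\le3Md+\frac{\omega(d)^2}{4\alpha\beta}. \tag{5}$$

*In particular, the right side of (4) is then $O(\sqrt d)$ whenever $\omega(t)=O(\sqrt t)$.*

*Proof* We may suppose $\vartheta_\alpha(x)<\infty$. The convex functions

$$y\mapsto\Phi_i(x,y)+\alpha(\gamma-\beta)\|x-y\|^2+\vartheta_\alpha(x)$$

have a nonnegative maximum at each point of $K$. Hence some weighted sum of them, with weight $\lambda$, is nonnegative on $K$. At $y=y(\lambda)$ we have $\Phi_\lambda(x,y)\le-\kappa\|x-y\|^2$, and (4) follows.

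Next let $a=y(\lambda^*)$ be a nearest solution to $x$. By (H3) and (H4), for every $y\in K$,

$$-\Phi_{\lambda^*}(x,y)\le-\Phi_{\lambda^*}(x,a)-\Phi_{\lambda^*}(a,y)+\omega(d)\|a-y\|\le3Md+\omega(d)\|x-y\|.$$

Subtracting $\alpha\beta\|x-y\|^2$ and maximizing gives (5). □

**Example 3.1** Consider (VVI) with $K=[-2,2]\times[0,1]$ and

$$A_1(y)=y+(-1,1),\qquad A_2(y)=y+(1,1).$$

Here $S=[-1,1]\times\{0\}$, and the components have no common solution. Take $\alpha=1/2$, $\varphi(x,y)=\|x-y\|^2$ and $0<t\le1$. Both $(1+t,0)$ and $(0,t)$ have distance $t$ from $S$, but

$$\vartheta_\alpha(1+t,0)=t^2/2,\qquad\vartheta_\alpha(0,t)\ge t.$$

So (4) is exact at the first point and returns at least $\sqrt{2t}$ at the second.

The cost of removing this uncertainty is governed by

$$\Gamma=\Gamma_1+\Gamma_2,\qquad\Gamma_1=\frac{\sqrt{Mr/\kappa}}{\varepsilon},\qquad\Gamma_2=\frac{r\,\omega(R)}{\kappa\varepsilon R},\qquad R=\max\{r,\varepsilon\}. \tag{6}$$

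Dividing $\Phi$, $M$ and $\omega$ by $\kappa$ changes neither $S$ nor $\Gamma$. We therefore take $\kappa=1$ in the remaining proofs.

**Theorem 3.2** *Assume (H1)–(H4), and let $x\in K$ and $r,\varepsilon>0$. With at most $(1+6\sqrt m\,\Gamma)^{m-1}$ nonadaptive solves, one can find a finite set $Y\subseteq S$ such that*

$$d(a,Y)<\varepsilon,\quad\forall a\in S\cap B(x,r). \tag{7}$$

*Answering "near" exactly when $d(x,Y)<r+\varepsilon$ is then an $(r,\varepsilon)$-test.*

*If $r,\varepsilon\le2M/\kappa$, such a set can also be found with adaptive weighted solves only, at a cost larger by a factor of at most $\big\lceil3(m-1)\ln\big(160mM^2/(\kappa\varepsilon)^2\big)\big\rceil$.*

*Proof* Put

$$b=\frac{r\,\omega(R)}R,\qquad c=m(Mr+b^2),\qquad\eta=\frac\varepsilon{\sqrt{2c}},$$

and define $h:K\to\mathbb R^m$ by

$$h(y)=\begin{cases}\Phi(y,x),&\varepsilon>r,\\-\Phi(x,y),&\varepsilon\le r.\end{cases}$$

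In the affine hull of $\Delta$, let $\mathcal B$ be the ball of radius $2$ about $\mathbf 1/m$. Let $\mathcal N\subseteq\mathcal B$ be a maximal $\eta$-separated set. It is an $\eta$-net of $\mathcal B$. Since $c\le m\varepsilon^2\Gamma^2$, comparison of volumes gives

$$|\mathcal N|\le(1+4/\eta)^k\le(1+6\sqrt m\,\Gamma)^k.$$

For $p\in\mathcal N$ and $\lambda\in\Delta$, set $u_p(\lambda)=h(y(\lambda))+c(\lambda-p)$.

(i) Fix $a=y(\lambda^*)\in B(x,r)$. We claim that there is $p\in\mathcal N$ such that, for every $\lambda\in\Delta$,

$$\|y(\lambda)-a\|\ge\varepsilon\quad\Longrightarrow\quad\langle u_p(\lambda),\lambda-\lambda^*\rangle\ge\varepsilon^2/4. \tag{8}$$

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. By (H3), $\|h(a)\|\le\sqrt m\,Mr\le c$. Hence $p^*=\lambda^*+\Pi h(a)/c$ belongs to $\mathcal B$. Choose $p\in\mathcal N$ with $\|p-p^*\|\le\eta$.

Write $y=y(\lambda)$, $\xi=\lambda-\lambda^*$ and $D=\|y-a\|$, and suppose that $D\ge\varepsilon$. If $\varepsilon>r$, then (H4) for the triple $(y,a,x)$ gives

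$$|\Phi_i(y,a)-h_i(y)+h_i(a)|\le r\omega(D)\le bD,$$

because $\omega(D)/D\le\omega(\varepsilon)/\varepsilon$. If $\varepsilon\le r$, then (H4) for the triple $(x,a,y)$ gives

$$|-\Phi_i(a,y)-h_i(y)+h_i(a)|\le\omega(r)D=bD.$$

Use the first inequality of (3) in the first case and the second inequality in the second case. In both cases,

$$D^2\le\langle\xi,h(y)-h(a)\rangle+\sqrt m\,b\|\xi\|D\le\langle\xi,h(y)-h(a)\rangle+\frac{D^2}2+\frac c2\|\xi\|^2.$$

Since $\xi\perp\mathbf 1$, we obtain

$$\begin{aligned}\langle u_p(\lambda),\xi\rangle&=\langle\xi,h(y)-h(a)\rangle+c\|\xi\|^2+c\langle\xi,p^*-p\rangle\\&\ge\frac{D^2}2+\frac c2\|\xi\|^2-c\eta\|\xi\|\ \ge\ \frac{\varepsilon^2}2-\frac{c\eta^2}2=\frac{\varepsilon^2}4.\end{aligned}$$

This proves (8).

(ii) For each $p\in\mathcal N$, let $\lambda_p(y)$ be the projection of $p-h(y)/c$ onto $\Delta$, and submit

$$G_p(y,z)=\Phi_{\lambda_p(y)}(y,z). \tag{9}$$

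By Ky Fan's inequality this problem has a solution. Let $y_p$ be the point returned and put $\lambda=\lambda_p(y_p)$. Then $y_p=y(\lambda)\in S$, and the projection inequality gives

$$\langle u_p(\lambda),\lambda-\lambda'\rangle\le0,\quad\forall\lambda'\in\Delta.$$

For the point $p$ chosen in (i), implication (8) forces $\|y_p-a\|<\varepsilon$. Thus $Y=\{y_p:p\in\mathcal N\}$ satisfies (7). The test is correct because of (7) and $Y\subseteq S$.

(iii) Suppose that $r,\varepsilon\le2M$. Put $s=\varepsilon^2/(160mM^2)$. For each $p\in\mathcal N$, start with the polytope $\Delta$ and repeat the following step $\lceil3k\ln(1/s)\rceil$ times. Take the centroid $\lambda$ of the current polytope and add $y(\lambda)$ to $Y$. If $\Pi u_p(\lambda)=0$, stop. Otherwise intersect the polytope with

$$\{\lambda':\langle u_p(\lambda),\lambda-\lambda'\rangle\ge0\}.$$

Consider $a$ and $p$ as in (i), and suppose that every point produced for this $p$ has distance at least $\varepsilon$ from $a$. By (8), the procedure does not stop early. We have $\operatorname{diam}K\le2M$, $c\le6mM^2$ and $\|\lambda-p\|\le3$, so $\|u_p(\lambda)\|\le20mM^2$. By (8), the whole set $(1-s)\lambda^*+s\Delta$ therefore survives every cut. Its relative volume is $s^k$. On the other hand, Grünbaum's inequality bounds the remaining relative volume by

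$$(1-1/e)^{3k\ln(1/s)}<s^k.$$

This contradiction proves (7). □

Both terms in (6) are necessary.

**Theorem 3.3** *Let $\kappa,M,\omega$ be as in Section 2, and let $0<r,\varepsilon\le M/(8\kappa)$. Consider any deterministic or randomized $(r,\varepsilon)$-test for problems satisfying (H1)–(H4) in all dimensions. On some instance with $d(x,S)\ge r+\varepsilon$, its expected cost is at least*

$$c_m(1+\Gamma)^{m-1}.$$

*This remains true if the test is required to work only for (VVI) with affine operators.*

*Proof* All our instances are of type (VVI). Each $A_i$ is affine, and its linear part is the identity plus a skew-symmetric matrix. So (H1) and (H2) hold. For (H3) and (H4), it suffices to check that $\|A_i(y)\|\le M$ and $\|A_i(y)-A_i(z)\|\le\omega(\|y-z\|)$ on the feasible set.

(i) *Disjoint caps.* Suppose that an instance with compact feasible set $K_0$ has $d(x,S)\ge r+\varepsilon$. Suppose also that there are points $a_1,\dots,a_P\in K_0\cap B(x,r)$ and weights $\lambda^1,\dots,\lambda^P$ for which the caps

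$$C_l=\{y\in K_0:\langle A_{\lambda^l}(a_l),y-a_l\rangle<0\}$$

are pairwise disjoint and do not contain $x$. We show that the expected cost on $K_0$ is at least $P/3$.

The set $K_l=K_0\setminus C_l$ is compact and convex, and contains $x$ and $a_l$. By definition, $a_l$ is a solution on $K_l$. The correct answer is therefore "near" on $K_l$ and "far" on $K_0$.

Fix a rule for answering solves on $K_0$. A reply that lies outside $C_l$ is also a valid reply on $K_l$, and we use it there. With the same random choices, the runs on $K_0$ and $K_l$ then coincide unless some reply on $K_0$ lies in $C_l$. This event must have probability at least $1/3$. Each reply lies in at most one cap, so summing over $l$ proves the assertion.

(ii) *A way to produce caps.* Let $Z\subseteq B(0,r/2)$ be compact and convex with $0\in Z$. Let $T_i$ be operators of the above form on $Z$. Suppose that, for some $\mu>0$, all their weighted solutions $z(\lambda)$ satisfy

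$$\|z(\lambda)\|=\frac r2,\qquad\langle T_\lambda(z(\lambda)),z-z(\lambda)\rangle\ge\frac\mu2\|z-z(\lambda)\|^2,\quad\forall z\in Z. \tag{10}$$

Suppose that $P$ of these solutions, $z_l=z(\lambda^l)$, have mutual distances at least $6\varepsilon/\sqrt\mu$. Put

$$W=\sqrt{(r+\varepsilon)^2-r^2/4},\qquad w_0=W-\frac{\sqrt3}2r=\frac{\varepsilon(2r+\varepsilon)}{W+\frac{\sqrt3}2r}.$$

Since $W\ge\frac{\sqrt3}2(r+\varepsilon)$, we have $0<w_0\le2\varepsilon$. Define

$$K_0=Z\times[0,W],\quad A_i(z,w)=(T_i(z),w),\quad x=(0,W),\quad a_l=(z_l,w_0).$$

Then $K_0\subseteq B(0,r+\varepsilon)$ and $\|a_l-x\|=r$. The solutions on $K_0$ are the points $(z(\lambda),0)$, all at distance $r+\varepsilon$ from $x$. By (10),

$$\langle A_{\lambda^l}(a_l),(z,w)-a_l\rangle\ge\frac\mu2\|z-z_l\|^2+w_0(w-w_0).$$

The right side is nonnegative at $x$. It can be negative only if $\|z-z_l\|<3\varepsilon/\sqrt\mu$. Hence we have $P$ caps as in (i).

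(iii) *The term $\Gamma_1$.* Take $Z=B(0,r/2)\subseteq\mathbb R^m$ and

$$T_\lambda(z)=z-q_\lambda,\qquad q_\lambda=\frac M4(\lambda_1,\dots,\lambda_k,1).$$

Here and below, a family that is affine in $\lambda\in\Delta$ defines the component operators by its values at the vertices.

We have $z(\lambda)=\frac r2q_\lambda/\|q_\lambda\|$ and $T_\lambda(z(\lambda))=-\mu_\lambda z(\lambda)$, where

$$\mu_\lambda=2\|q_\lambda\|/r-1\ge M/(4r).$$

The elementary inequality

$$2\langle v,v-z\rangle\ge\|v-z\|^2\qquad(\|z\|\le\|v\|) \tag{11}$$

gives (10) with $\mu=M/(4r)$.

The directions $q_\lambda/\|q_\lambda\|$ fill a fixed subset of the $k$-dimensional unit sphere with nonempty interior. The separation required in (ii) corresponds to distance $24/\Gamma_1$ between directions. Therefore we can take

$$P\ge\max\{1,c_m\Gamma_1^k\}. \tag{12}$$

The resulting operators $A_i$ are $1$-Lipschitz, and their norms on $K_0$ are at most $M/4+\sqrt2M/4<M$. By (2), the instance is admissible.

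If $\Gamma_2\le C_m(1+\Gamma_1)$, then (12) proves the theorem. We may thus assume that $\Gamma_2/(1+\Gamma_1)$ exceeds a sufficiently large constant depending on $m$, and it remains to produce $c_m\Gamma_2^k$ caps. Put $Q=\omega(R)/R$. Then $\Gamma_2=Qr/\varepsilon\le Q\Gamma_1$, so both $Q$ and $\Gamma_2$ are large. Moreover,

$$\omega(t)\ge Qt/4\quad(0\le t\le4R),\qquad QR\le2M. \tag{13}$$

(iv) *A skew-symmetric pencil.* For a positive integer $J$ and $s\in[0,k]$, let $H(s)$ be the $J\times J$ matrix with zero diagonal and entries

$$H(s)_{jl}=\frac{j+l-2Js}{j-l}\qquad(j\ne l).$$

It is skew-symmetric and affine in $s$. It equals $D_sH_0+H_0D_s$, where $H_0$ is the matrix in Hilbert's inequality and $D_s=\operatorname{diag}(j-Js)$. Hence

$$\|H(s)\|\le7kJ,\qquad H(l/J)e_l=\mathbf 1-e_l\quad(1\le l\le J). \tag{14}$$

We shall use $k$ blocks, with parameter $s_i=k\lambda_i$ in block $i$. Every $(s_1,\dots,s_k)\in[0,1]^k$ arises from some $\lambda\in\Delta$.

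(v) *The term $\Gamma_2$ when $\varepsilon\le r/(30\sqrt k)$.* Here $R=r$. Put

$$J=\lfloor Q/(64k)\rfloor\ge2,\qquad\varrho=\frac r{2\sqrt k},\qquad Z_1=\mathbb R^J_+\cap B(0,\varrho),$$

and let $v(s)$ solve the variational inequality on $Z_1$ for

$$U_s(v)=v+2H(s)v-2\varrho\mathbf 1.$$

The origin is not a solution. If $v\in Z_1$ and $0<\|v\|<\varrho$, then $\langle U_s(v),v\rangle=\|v\|^2-2\varrho\|v\|_1<0$. Since a larger multiple of $v$ is feasible, $v$ is not a solution either. Thus $\|v(s)\|=\varrho$.

At $v=v(s)$ the multiplier rule gives $U_s(v)=-\mu'v+\zeta$, with $\zeta\ge0$ and $\langle\zeta,v\rangle=0$. Taking the inner product with $v$ yields $\mu'=2\|v\|_1/\varrho-1\ge1$. By (11),

$$\langle U_s(v),z-v\rangle\ge\tfrac12\|z-v\|^2,\quad\forall z\in Z_1.$$

Consequently (10) holds with $\mu=1$ for

$$Z=Z_1^k,\qquad T_\lambda(z^1,\dots,z^k)=\big(U_{k\lambda_1}(z^1),\dots,U_{k\lambda_k}(z^k)\big).$$

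By (14), $U_{l/J}(\varrho e_l)=-\varrho e_l$, so $v(l/J)=\varrho e_l$. The curve $v([0,1])$ is connected by Lemma 2.1, and it passes through these $J$ points, whose mutual distances are $\sqrt2\varrho$. For each $l$ and each integer $0\le j\le\varrho/(12\varepsilon)$, choose a point of the curve at distance $6j\varepsilon$ from $\varrho e_l$.

Points with the same $l$ are at least $6\varepsilon$ apart. Points with different $l$ are at least $(\sqrt2-1)\varrho\ge6\varepsilon$ apart. Taking products and applying (ii), we obtain

$$P\ge\Big(\frac{J\varrho}{12\varepsilon}\Big)^k\ge c_m\Gamma_2^k.$$

The set $K_0$ lies in $B(0,2r)$. The operators $A_i$ have Lipschitz constant at most $15kJ\le Q/4$. Their norms on $K_0$ are at most $30kJr+r\sqrt J\le Qr/2$. By (13), the instance is admissible.

(vi) *The term $\Gamma_2$ when $\varepsilon>r/(30\sqrt k)$.* Put

$$R_0=r+\varepsilon,\qquad\varrho=\frac r{\sqrt k},\qquad\sigma=1+\frac{2kR_0}\varrho,\qquad J=\Big\lfloor\frac Q{36k\sigma}\Big\rfloor.$$

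In this case $\sigma\le C_m\varepsilon/r$. Since $\Gamma_2$ is large, $J\ge\max\{1,c_m\Gamma_2\}$. Let $x=0$ and

$$K_0=\big\{y=(y^1,\dots,y^k)\in(\mathbb R^J_+)^k:\ \|y^1\|_1=\dots=\|y^k\|_1,\ \|y\|\le R_0\big\}.$$

Define block $i$ of $A_\lambda(y)$ to be

$$y^i+\sigma H(k\lambda_i)y^i-R_0\mathbf 1.$$

We have $R_0\le2R$. The component operators have Lipschitz constant at most $8k\sigma J\le Q/4$. Their norms on $K_0$ are at most $9k\sigma JR_0\le QR/2$. By (13), the instance is admissible.

The origin is not a solution. If $y\in K_0$ and $0<\|y\|<R_0$, then $\langle A_\lambda(y),y\rangle=\|y\|^2-R_0\|y\|_1<0$, and a larger multiple of $y$ is feasible. Hence $d(0,S)\ge R_0$.

For $l=(l_1,\dots,l_k)\in\{1,\dots,J\}^k$, take $a_l=\varrho(e_{l_1},\dots,e_{l_k})$ and the weight $\lambda^l$ with $k\lambda^l_i=l_i/J$ for $i\le k$. Then $a_l\in K_0$ and $\|a_l\|=r$. If $y\in K_0$ has common block sum $t$, then (14) gives

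$$\langle A_{\lambda^l}(a_l),y-a_l\rangle=-k(R_0-\varrho)(t-\varrho)+2kR_0\sum_{i=1}^k\big(t-y^i_{l_i}\big).$$

This expression is nonnegative at $y=0$. If it is negative, then $\sum_i(t-y^i_{l_i})<t/2$. In that case $y^i_{l_i}>t/2$ in every block, which determines $l$ from $y$. The $J^k\ge c_m\Gamma_2^k$ caps are therefore disjoint, and (i) completes the proof. □

We can now determine the cost of each Hölder improvement of the square-root estimate.

**Corollary 3.1** *Fix $m,\kappa,M$ and a modulus $\omega(t)=\min\{Lt^\nu,2M\}$ for $t>0$ that satisfies (2), where $0\le\nu\le1$. Let $C>0$ and $1/2<\theta\le1$. Consider algorithms that, for all problems satisfying (H1)–(H4) in all dimensions, evaluate a gap function $\Theta$ with*

$$d(x,S)\le\Theta(x)\le d(x,S)+C\,d(x,S)^\theta. \tag{15}$$

*As $\delta\to0$, the least possible worst-case cost at points with $d(x,S)\ge\delta$ has exact order*

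$$\delta^{-(m-1)\chi},\qquad\chi=\max\Big\{1-\frac1{2\theta},\ 2-\nu-\frac1\theta\Big\}.$$

*Proof* If $\varepsilon$ is a fixed multiple of $r^\theta$, then $\Gamma$ has order $(r^\theta)^{-\chi}$ as $r\to0$. Note that $\chi>0$.

For the lower bound, choose $r$ with $r+2Cr^\theta=\delta$ and put $\varepsilon=2Cr^\theta$. Comparing $\Theta(x)$ with $\delta$ is an $(r,\varepsilon)$-test. Theorem 3.3 gives the required cost on an instance with $d(x,S)\ge\delta$.

For the upper bound, first evaluate $\vartheta_\alpha(x)$ for some $\alpha$ as in Theorem 3.1, and return $0$ if it vanishes. Otherwise $d=d(x,S)>0$. Put $r_j=2Mq^j$ and $\varepsilon_j=Cr_j^\theta/2$, where $q<1$ is so close to $1$ that

$$r_{j-1}+\varepsilon_{j-1}\le r_j+Cr_j^\theta\qquad(j\ge1).$$

Run the $(r_j,\varepsilon_j)$-tests of Theorem 3.2 for $j=1,2,\dots$ until the first answer "far". At that index,

$$r_j<d\le r_{j-1}+\varepsilon_{j-1},$$

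where for $j=1$ we use $\operatorname{diam}K\le r_0$. So $\Theta(x)=r_{j-1}+\varepsilon_{j-1}$ satisfies (15). Also $r_j^\theta$ is at least a constant multiple of $d$. The costs are bounded by a geometric series with sum $O(d^{-k\chi})$. □

For vector optimization, the second term of (6) is dominated by the first, and the subproblems become convex.

**Corollary 3.2** *For (VOP) under (H1)–(H3), with $n\ge m+1$ and $0<r,\varepsilon\le M/(8\kappa)$, the optimal worst-case cost of an $(r,\varepsilon)$-test is*

$$\big(1+\sqrt{Mr/\kappa}\,/\varepsilon\big)^{m-1}$$

*up to factors depending only on $m$. This cost is attained using strongly convex programs as the solves.*

*Proof* Here $\Gamma_2=r/\varepsilon\le\Gamma_1$. The instances in part (iii) of the proof of Theorem 3.3 have dimension $m+1$ and can be written as (VOP) with linear $g_i$. Adding zero coordinates gives the lower bound for every $n\ge m+1$.

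In the proof of Theorem 3.2, $h(y)$ now differs from $g(x)-g(y)$ by a multiple of $\mathbf 1$. Such a multiple does not affect projection onto $\Delta$. Hence a saddle point $(y,\lambda)$ of

$$\min_{y\in K}\max_{\lambda\in\Delta}\Big\{\tfrac12\|y\|^2+\langle\lambda,g(y)-g(x)\rangle-\tfrac c2\|\lambda-p\|^2\Big\}$$

satisfies $\lambda=\lambda_p(y)$ and $y=y(\lambda)$. The unique minimizer of this strongly convex program therefore solves (9). □

Theorem 3.3 hides information in the feasible set. The next result shows that the exponent $1/2$ remains a barrier when all the data are explicit.

**Theorem 3.4** *Fix $\theta\in(1/2,1]$. Consider (VVI) with $m=2$ and $A_i(y)=y-q_i$, where $\|q_i\|\le2$ and $K\subseteq B(0,1)\subseteq\mathbb R^n$ is a polytope given by linear inequalities. All the data and the point $x\in K$ are rational. Unless P = NP, no polynomial-time algorithm computes a number $\Theta$ with*

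$$d(x,S)\le\Theta\le d(x,S)+2^n\,d(x,S)^\theta. \tag{16}$$

*Proof* Take a 3-SAT formula with $N$ variables. Put $T=4N$, $n=T+2$ and $\tau(t)=\min\{2t,2-2t\}$. For $u=(u_0,\dots,u_T)$, give variable $i$ the value $u_{4i-4}$ and its negation the value $1-u_{4i-4}$. For a clause $\mathcal C$, let $\ell_{\mathcal C}(u)$ be the sum of the values of its literals. Let $U$ be the polytope of all $(u,w)\in[0,1]^n$ such that

$$u_j\le\tau(u_{j-1})\quad(1\le j\le T),\qquad w\ge u_{4i-3}-\tfrac18\quad(1\le i\le N),$$

and $w\ge\frac{15}{16}-\ell_{\mathcal C}(u)$ for every clause $\mathcal C$. Put $s_j=\tau(u_{j-1})-u_j\ge0$. We call $u$ an *orbit* if all the $s_j$ vanish.

The fourth iterate of $\tau$ maps each of $[0,\frac1{16}]$ and $[\frac{15}{16},1]$ onto $[0,1]$. Given a satisfying assignment, we can therefore work backwards from $u^*_T=0$ to an orbit $u^*$ whose coordinate $u^*_{4i-4}$ lies in the first interval if variable $i$ is false and in the second if it is true. Then $(u^*,0)\in U$.

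By linear programming, find a point $(\bar u,0)\in U$. If there is none, the formula is unsatisfiable and we stop.

For $t\in[0,1]$, define the affine function

$$E_t(u)=t^2+(1-2t)u_0-\sum_{j=1}^T4^{-j}u_j.$$

From the identity $4v(1-v)=\tau(v)(2-\tau(v))$, we get

$$4u_{j-1}(1-u_{j-1})=u_j+u_j(1-u_j)+s_j(2-2u_j-s_j).$$

Multiplying by $4^{-j}$ and summing gives, on $U$,

$$E_t(u)=(u_0-t)^2+4^{-T}u_T(1-u_T)+\sum_{j=1}^T4^{-j}s_j(2-2u_j-s_j)\ge\sum_{j=1}^T4^{-j}s_j^2. \tag{17}$$

The last step uses $u_j+s_j\le1$.

Let $\varepsilon=2^{-C_0T}$ and $\delta=4^T\varepsilon^2$, where $C_0$ is a large integer depending only on $\theta$. Define

$$K=\{(\delta u,\varepsilon w):(u,w)\in U\},\qquad x=(\delta\bar u,0),\qquad q(t)=(2t-1,4^{-1},\dots,4^{-T},0),$$

and take $q_1=q(0)$ and $q_2=q(1)$. These data have polynomial size. For large $C_0$, we have $K\subseteq B(0,1)$ and $\delta(T+1)\le4^{-T}/2$. By Lemma 2.1, $S$ consists of the minimizers over $y=(\delta u,\varepsilon w)\in K$ of

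$$\tfrac12\|y\|^2+\delta E_t(u),\qquad t\in[0,1]. \tag{18}$$

Suppose that the formula is satisfiable, and take $t=u_0^*$. By (17), $E_t\ge0$ and $E_t(u^*)=0$. The minimizer of (18) thus has norm at most $\delta\|u^*\|$, and

$$d(x,S)\le2\delta\sqrt{T+1}. \tag{19}$$

Suppose instead that the formula is unsatisfiable, and fix any $t\in[0,1]$. Let $u'$ be the orbit starting at a multiple of $2^{-T}$ nearest to $t$. Then $u'_T\in\{0,1\}$, so $E_t(u')\le4^{-T}/4$. Also $(u',1)\in U$. Comparing the minimizer $(\delta u,\varepsilon w)$ of (18) with $(\delta u',\varepsilon)$ gives

$$E_t(u)\le\frac{4^{-T}}4+\frac{\delta(T+1)}2+\frac{\varepsilon^2}{2\delta}\le4^{-T}.$$

By (17), $s_j\le1/8$ for all $j\le T-3$.

If $w\le1/8$, then $\tau(u_{4i-4})=u_{4i-3}+s_{4i-3}\le3/8$. So each variable has a value within $1/4$ of $0$ or $1$. Every clause has $\ell_{\mathcal C}(u)\ge13/16$, and hence contains a literal of value greater than $1/4$. Rounding would then satisfy the formula, which is impossible. Thus $w>1/8$ for every $t$, and

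$$d(x,S)\ge\varepsilon/8. \tag{20}$$

In case (19), an output satisfying (16) is at most $2^{O(T)}\varepsilon^{2\theta}$, with an implied constant independent of $C_0$. Since $2\theta>1$, this is less than $\varepsilon/8$ when $C_0$ is large. In case (20), the output is at least $\varepsilon/8$. Such an algorithm would therefore decide 3-SAT. □

**Remark 3.1** (i) In the setting of Theorem 3.4, take $\alpha=1/2$ and $\varphi(x,y)=\|x-y\|^2$. Then $\vartheta_\alpha(x)$ is obtained from one convex quadratic program, and Theorem 3.1 gives an upper estimate of size $O(\sqrt d)$ with an absolute constant. So, unless P = NP, the gap function of [8] has the best exponent attainable in polynomial time.

(ii) By (2), $\Gamma_1\le\Gamma\le\Gamma_1+2\Gamma_1^2$. For fixed $m$, in the range of Theorem 3.3, the optimal cost therefore stays bounded exactly when $\varepsilon$ is at least a constant multiple of $\sqrt{Mr/\kappa}$. This threshold does not depend on $\omega$, but the cost of going below it does.

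(iii) Theorems 3.2 and 3.3 count exact solves, not arithmetic operations, and their constants depend on $m$. The instances that force the term $\Gamma_2$ have a dimension that grows with $J$.

Two questions remain open. Can the logarithmic factor in Theorem 3.2 be replaced by an additive logarithmic term when only weighted solves are allowed? And what is the optimal cost in a fixed dimension when the operators are Hölder continuous with exponent below $1/2$?
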